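\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\title{Exact limits of inexpensive solvability tests and scalings\\
for the matrix equation $X+A^*\widehat{X}^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the matrix equation $X+A^*\widehat{X}^{-1}A=Q$, with $Q>0$ and
$\widehat X=I_m\otimes X$, let $\omega$ be the infimum of the numbers $t$ such
that the right-hand side $tQ$ admits a positive definite solution. Solvability
survives all small perturbations exactly when $\omega<1$. Hasanov's perturbation
bounds for the maximal solution $X_L$ certify this by evaluating the map
$Z\mapsto A^*\widehat ZA$, and we determine how far such certificates can reach.
A deterministic test that sees $A$ only through $k\ge1$ evaluations of this map
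can certify all equations with $\omega\le w$ if and only if
$w<\cos\frac{\pi}{k+2}$. If the test is also given $X_L$, the condition becomes
$w<\cos\frac{\pi}{2k+4}$. Hasanov's scaled bound reaches the second limit with an
explicit scaling matrix, which is $\sqrt Q$ for $k=1$. The exact limits for
certifying a prescribed perturbation radius are found as well, together with the
best possible relative perturbation bound in the spectral norm in terms of
$\omega$.

\bigskip
\noindent Keywords: Nonlinear matrix equation; Maximal solution; Perturbation
bounds; Optimal scaling; Joint numerical radius; Lower bounds.

\bigskip
\noindent AMS Subject Classification: 15A24; 47A12; 47H14; 65Y20
\end{abstract}

\section{Introduction}

This paper is about the range of applicability of perturbation bounds for the
matrix equation
\begin{equation}\label{eq1}
   X+A^*\widehat{X}^{-1}A=Q .
\end{equation}
Here $Q$ is positive definite of order $n$, the $mn\times n$ matrix $A$ is a
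column of square blocks $A_1,\ldots,A_m$, and $\widehat X=I_m\otimes X$. In terms
of the positive linear map
\[
   \Psi(Z)=A^*\widehat ZA=\sum_{i=1}^m A_i^*ZA_i ,
\]
Eq.~(\ref{eq1}) reads $X+\Psi(X^{-1})=Q$. The congruence by $Q^{-1/2}$ replaces
$Q$ with $I$ and $A$ with $B=\widehat{Q^{-1/2}}AQ^{-1/2}$.

For $m=1$, the basic theory is due to Anderson et al.\ \cite{AMT} and Engwerda et
al.\ \cite{ERR}. Solvability is then governed by the numerical radius of $B$, see
\cite{Ando,ERR}. Perturbation bounds for this case have been given by Xu
\cite{Xu}, Sun and Xu \cite{SX}, and Hasanov and Ivanov \cite{HI}. For general
$m$, He and Long \cite{HL} have shown that a solvable equation has a maximal
solution $X_L$. Popchev et al.\ \cite{PPKA} have derived local and nonlocal bounds
for $m=2$. Hasanov and Borisova \cite{HB} have obtained a priori bounds, that is,
bounds which do not use $X_L$, under the condition
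$\|Q^{-1}\|^2\sum_i\|A_i\|^2<\frac14$.

Our starting point is the paper of Hasanov \cite{H}. It shows that the weaker
condition $\|B\|<\frac12$ is sufficient for solvability. It also gives an
inexpensive perturbation bound which applies when
\begin{equation}\label{alphaP}
   \alpha_P:=\big\|\widehat{PX_L^{-1}}AP^{-1}\big\|<1
\end{equation}
for a positive definite scaling matrix $P$. The choices $P=\sqrt Q$ and
$P=\sqrt Q+4\sqrt[4]{Q}$ are tried there, and the best choice of $P$ is left as an
open problem. Checking either $\|B\|<\frac12$ or (\ref{alphaP}) costs one
evaluation of $\Psi$.

We ask how much more can be achieved at the same cost, or at the cost of $k$
evaluations. Equations are ordered by a number $\omega$ such that $1-\omega$ is
the relative distance to unsolvability. The main result is a lower bound for all
deterministic procedures which access $A$ only through $\Psi$. With $k$
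evaluations, every such procedure fails to distinguish some equation with
$\omega=\cos\frac{\pi}{k+2}$ from an equation with $\omega=1$. If $X_L$ is known,
the same happens at $\omega=\cos\frac{\pi}{2k+4}$. Both constants are exact.
Moreover, (\ref{alphaP}) holds for every equation with
$\omega<\cos\frac{\pi}{2k+4}$ if
\begin{equation}\label{Pk1}
   P^2=\sum_{j=0}^{k}\sin\frac{(j+1)\pi}{k+2}\;\Phi^j(X_L),
   \qquad \Phi(Z):=\Psi(X_L^{-1}ZX_L^{-1}).
\end{equation}
This settles the choice of $P$ in the following worst-case sense: for the given
number of evaluations, no other rule makes the bound applicable on a longer
interval of $\omega$. For $k=1$, formula (\ref{Pk1}) gives a multiple of
$\sqrt Q$, and the interval is $\omega<\sqrt3/2$.

Several of our tools have a history. Sine weights and the constant
$\cos\frac{\pi}{k+2}$ come from Fej\'er's inequality for nonnegative trigonometric
polynomials. Its operator form is due to Haagerup and de la Harpe \cite{HH}, and
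its multivariable form to Popescu \cite{P}. Our test without $X_L$ is an estimate
of this classical type. Both of our tests deduce a spectral gap from a finite
section, as Knabe's criterion for spin chains \cite{K} does. The lower bound uses a
resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. To our knowledge,
the lower bounds, the test with $X_L$, the scaling rule and the sharp perturbation
bound below are new, even for $m=1$.

Section~\ref{s2} contains the definition of $\omega$, three lemmas and the precise
questions. The lower bound and the results that match it are proved in
Section~\ref{s3}. Section~\ref{s4} gives examples, one of which shows a loss that
no choice of $P$ can repair. The scope of the results is discussed in
Section~\ref{s5}.

We write $Y>Z$ ($Y\ge Z$) if $Y-Z$ is Hermitian positive definite (semidefinite),
and $\|\cdot\|$ is the spectral norm. A \emph{solution} always means a positive
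definite solution. It is \emph{maximal} if it dominates every solution. The symbol
$\Phi^j$ denotes the $j$th iterate of $\Phi$, and $e_0,e_1,\ldots$ are the
standard basis vectors.

\section{Statement of the problem and preliminaries}\label{s2}

We embed Eq.~(\ref{eq1}) in the family
\begin{equation}\label{eqt}
   X+\Psi(X^{-1})=tQ,\qquad t>0,
\end{equation}
and define
\[
   \omega=\omega(A,Q)=\inf\{t>0:\ \mbox{Eq.~(\ref{eqt}) has a solution}\}.
\]
The first two lemmas are standard. We include their short proofs.

\begin{lem}\label{l1}
Let $Y>0$ and $Y+\Psi(Y^{-1})\le tQ$. Then the iterates
\[
   X_0(t)=tQ,\qquad X_{j+1}(t)=tQ-\Psi\big(X_j(t)^{-1}\big)
\]
decrease to the maximal solution $X(t)$ of Eq.~(\ref{eqt}), and $X(t)\ge Y$.
\end{lem}

\begin{proof}
The map $X\mapsto tQ-\Psi(X^{-1})$ preserves order on positive definite matrices.
By induction, $X_j(t)\ge X_{j+1}(t)\ge Y$, so the limit exists and is a solution.
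It is maximal because any solution can be taken as $Y$.
\end{proof}

Thus $\omega$ is finite, $X(t)$ exists and increases for $t>\omega$, and
$X_L=X(1)$. Also, $Y+\Psi(Y^{-1})<tQ$ for some $Y>0$ implies $\omega<t$.

\begin{lem}\label{l2}
Let $Y,Y_j>0$, and let $C,G,G_j$ be $mn\times n$ matrices, where $j$ runs over a
finite set. Then
\begin{enumerate}
\item[(a)] $G^*\widehat Y^{-1}G\ge G^*C+C^*G-C^*\widehat YC$;
\item[(b)] $\big(\sum G_j\big)^*\big(\sum\widehat{Y_j}\big)^{-1}\big(\sum G_j\big)
      \le\sum G_j^*\widehat{Y_j}^{-1}G_j$;
\item[(c)] for weights $u_j,v_j>0$, with $g=\sum u_jv_j$ and
      $V=g^{-1}\sum v_j^2Y_j$,
\begin{equation}\label{avg}
   g\big(V+\Psi(V^{-1})\big)\le\sum\big(v_j^2Y_j+u_j^2\Psi(Y_j^{-1})\big).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Expanding $(G-\widehat YC)^*\widehat Y^{-1}(G-\widehat YC)\ge0$ gives (a). For (b),
apply (a) to each pair $(G_j,Y_j)$ with
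$C=(\sum\widehat{Y_j})^{-1}\sum G_j$, and add. Part (c) follows from (b) for the
pairs $(u_jv_jA,\,v_j^2Y_j)$.
\end{proof}

\begin{rem}\label{rT}
Let $Q=I$. Denote by $T_N$ the Hermitian block tridiagonal matrix with zero
diagonal blocks of orders $n,mn,\ldots,m^Nn$ and subdiagonal blocks
$I_{m^j}\otimes A$, $0\le j<N$. Block elimination of $tI-T_N$ from the bottom
produces the pivots $I_{m^{N-j}}\otimes X_j(t)$, $0\le j\le N$. Hence, for
$t>\omega$, we have $tI-T_N>0$, and $X_N(t)$ is the Schur complement onto the first
block. Conversely, if $tI-T_N>0$ for all $N$, then by induction
$X_j(t+\delta)\ge X_j(t)+\delta I>\delta I$ for every $\delta>0$, and so
$\omega\le t$. Therefore $\omega=\sup_N\lambda_{\max}(T_N)$, which is twice the
joint numerical radius of $(A_1^*,\ldots,A_m^*)$ defined in \cite[(1.1)]{P}. For
$m=1$ this argument goes back to Ando \cite{Ando}.
\end{rem}

The perturbed equation is
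\begin{equation}\label{eqp}
   \tilde X+\tilde A^*\widehat{\tilde X^{-1}}\tilde A=\tilde Q,\qquad
   \tilde A=A+\Delta A,\quad \tilde Q=Q+\Delta Q,
\end{equation}
with $\Delta Q$ Hermitian. We put $\Delta X_L=\tilde X_L-X_L$ and call
\[
   2\big\|\widehat{Q^{-1/2}}\Delta A\,Q^{-1/2}\big\|
   +\big\|Q^{-1/2}\Delta Q\,Q^{-1/2}\big\|
\]
the \emph{size} of the perturbation. This is the measure used in \cite{H} when
$P=\sqrt Q$.

\begin{lem}\label{l3}
If the perturbation has size at most $\varepsilon<1-\omega$, then Eq.~(\ref{eqp})
has a maximal solution, and $\pm\Delta X_L\le X(1)-X(1-\varepsilon)$.
\end{lem}

\begin{proof}
Let $d=\|\widehat{Q^{-1/2}}\Delta A\,Q^{-1/2}\|$ and
$\tilde\Psi(Z)=\tilde A^*\widehat Z\tilde A$. Then
$\pm\Delta Q\le(\varepsilon-2d)Q$. For every $Y>0$,
\[
   (Y+dQ)+\tilde\Psi\big((Y+dQ)^{-1}\big)\le Y+\Psi(Y^{-1})+2dQ .
\]
This is trivial for $d=0$, and otherwise it is Lemma~\ref{l2}(b) for the pairs
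$(A,Y)$ and $(\Delta A,dQ)$. For $Y=X(1-\varepsilon)$ the right-hand side is at
most $\tilde Q$. By Lemma~\ref{l1}, $\tilde X_L$ exists and
$\tilde X_L\ge X(1-\varepsilon)$. Exchanging $A$ and $\tilde A$ and taking
$Y=\tilde X_L$, we get $\tilde X_L\le X(1+\varepsilon)$. Finally, (\ref{avg}) with
unit weights and Lemma~\ref{l1} give
$X(1+\varepsilon)+X(1-\varepsilon)\le2X(1)$.
\end{proof}

If $\varepsilon>1-\omega$, the perturbation $\Delta A=0$, $\Delta Q=-\varepsilon Q$
destroys solvability. So, for a solvable equation, $1-\omega$ is the exact radius
of admissible perturbations. Any theorem which guarantees a maximal solution for
all small perturbations certifies $\omega<1$, and a guaranteed radius larger than
$1-q$ certifies $\omega<q$.

We now specify the cost of such a certificate. A \emph{procedure with $k$
evaluations} chooses Hermitian matrices $Z_1,\ldots,Z_k$ in turn, learns
$\Psi(Z_i)$ after each choice, and then produces an output. It is \emph{a priori}
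if its input is $Q$, and \emph{a posteriori} if its input is $Q$ and $X_L$. The
choices and the output are arbitrary deterministic functions of $m$, the input and
the earlier answers. No other computation is charged.

We call the procedure \emph{basis-free} if each $Z_i$, and the output if it is a
matrix, lies in the algebra generated by $I$, the input and the earlier answers.
This allows all formulas built from sums, products, inverses and matrix functions,
with arbitrary scalar coefficients depending on the data.

For $0<q\le1$, a \emph{test of level $q$} is a procedure which either accepts the
equation or gives no verdict, and which accepts only equations with $\omega<q$. A
\emph{scaling rule} is an a posteriori procedure whose output is a matrix $P>0$.
Note that, for $\alpha>0$,
\begin{equation}\label{lyap}
   \alpha_P<\alpha\quad\Longleftrightarrow\quad\Phi(P^2)<\alpha^2P^2 ,
\end{equation}
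so one further evaluation determines $\alpha_P$.

Our first question is: \textit{for which $w$ does some test of level $q$ with $k$
evaluations accept all equations with $\omega\le w$?} The second is: \textit{for
which $w$ does some scaling rule with $k-1$ evaluations give $\alpha_P<\alpha$ for
all these equations?} The third is: \textit{how large can $\Delta X_L$ be once
$\omega\le q$ is known?} In each question $m$ and $n$ are arbitrary.

\section{Lower bounds and optimal perturbation bounds}\label{s3}

For the spectral norm, the result of Hasanov is as follows.

\begin{thm}{\rm\cite[Theorems 3.2 and 3.5]{H}}\label{tH}
Let Eq.~(\ref{eq1}) have the maximal solution $X_L$, let $P>0$, and put
\begin{gather*}
   \xi=\|PX_L^{-1}P\|,\qquad d_A=\big\|\widehat{P^{-1}}\Delta AP^{-1}\big\|,\qquad
   d_Q=\|P^{-1}\Delta QP^{-1}\|,\\
   b=1-\alpha_P^2+\xi d_Q,\qquad c=d_Q+2\alpha_Pd_A+\xi d_A^2 .
\end{gather*}
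If $\alpha_P<1$ and $2d_A+d_Q<(1-\alpha_P)^2/\xi$, then Eq.~(\ref{eqp}) has a
maximal solution, and
$\|\Delta X_L\|\le\|P\|^2\big(b-\sqrt{b^2-4c\xi}\,\big)/(2\xi)$.
\end{thm}

In particular, a scaling rule with $k-1$ evaluations, followed by the check
$\alpha_P<1$, is an a posteriori test of level $1$ with $k$ evaluations.

We introduce the constants which answer the first two questions. Fix $k\ge1$ and
$0<q\le1$, and define $\alpha\in(0,1]$ by
\[
   q=\frac{2\alpha}{1+\alpha^2},\qquad\mbox{so that}\qquad
   \sqrt{1-q^2}=\frac{1-\alpha^2}{1+\alpha^2}.
\]
The function $\cot((k+2)\theta)+\sqrt{1-q^2}\cot\theta$ decreases strictly from
$+\infty$ to $-\infty$ on $(0,\frac{\pi}{k+2})$. Let $\theta_k(q)$ be its zero. It
depends continuously on $q$, and $\theta_k(1)=\frac{\pi}{2k+4}$. Put
\begin{equation}\label{sigma}
   \sigma=q\cos\theta,\qquad
   (\theta,\beta)=
   \begin{cases}
     \big(\frac{\pi}{k+2},\,0\big) & \mbox{in the a priori case},\smallskip\\
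     \big(\theta_k(q),\,\frac{\alpha^2}{1+\alpha^2}\big)
         & \mbox{in the a posteriori case}.
   \end{cases}
\end{equation}
The numbers $s_j=\sin j\theta$ are positive for $1\le j\le k+1$, and
\begin{equation}\label{rec}
   \sigma s_j=\tfrac q2\,(s_{j-1}+s_{j+1})\qquad\mbox{for all }j.
\end{equation}
In the a posteriori case, the identity
\[
   s_{j+1}-\alpha^2s_{j-1}
   =(1+\alpha^2)s_1s_j\big(\cot j\theta+\sqrt{1-q^2}\cot\theta\big),
   \qquad 1\le j\le k+2,
\]
shows that
\begin{equation}\label{sign}
   s_{j+1}>\alpha^2s_{j-1}\quad(1\le j\le k+1),\qquad
   s_{k+3}=\alpha^2s_{k+1},\qquad \sigma s_{k+2}=\alpha s_{k+1},
\end{equation}
where the last equality follows from the second and (\ref{rec}). In the a priori
case $s_{k+2}=0$. Hence in both cases
\begin{equation}\label{bc}
   \tfrac q2\,\sigma s_{k+2}=\beta s_{k+1}.
\end{equation}

Our main result is the following lower bound.

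\begin{thm}\label{tlow}
Let $k\ge1$, $0<q\le1$, and let $\sigma$ be given by (\ref{sigma}). For every
procedure with $k$ evaluations, a priori or a posteriori, there are matrices $A$
and $A'$ with
\[
   \omega(A,I)=\sigma,\qquad\omega(A',I)=q,
\]
for which the procedure receives the same input and the same answers. Furthermore,
\begin{enumerate}
\item[(a)] every test of level $q$ with $k$ evaluations fails to accept some
      equation with $\omega=\sigma$;
\item[(b)] every scaling rule with $k-1$ evaluations gives $\alpha_P\ge\alpha$ for
      some equation with $\omega=q\cos\theta_k(q)$.
\end{enumerate}
One can take $n=2^{k+1}$ and $m=n-1$. For basis-free procedures one can take
$n=k+2$ and $m=1$.
\end{thm}

\begin{proof}
\emph{Step 1: a family of pairs of equations.} Put $a=q/2$. Let
$\mathbb C^n=\mathcal V_0\oplus\cdots\oplus\mathcal V_{k+1}$ be an orthogonal
decomposition with $\dim\mathcal V_0=1$. Let $\Pi_j$ be the orthogonal projection
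onto $\mathcal V_j$, and let $x_j\in\mathcal V_j$ be a unit vector. Define
\begin{equation}\label{hard}
   \Psi(Z)=\beta\,(x_0^*Zx_0)\,\Pi_1+a^2\sum_{j=1}^k(x_j^*Zx_j)\,\Pi_{j+1},
\end{equation}
and define $\Psi'$ by replacing the last term with
$a^2(x_{k+1}^*Zx_{k+1})\Pi_{k+1}$. If $f$ runs over an orthonormal basis of
$\mathcal V_j$, then $(x^*Zx)\Pi_j=\sum_f(xf^*)^*Z(xf^*)$. So the two maps come from
matrices $A$ and $A'$ with $m=n-1$ blocks.

Both maps preserve the span of the $\Pi_j$. By Lemma~\ref{l1}, if Eq.~(\ref{eqt})
is solvable for either map, its maximal solution has the form $\sum y_j\Pi_j$. For
such matrices, the equation with $\Psi$ is the system
\begin{equation}\label{chain}
   y_0=t,\qquad y_1=t-\beta/y_0,\qquad y_{j+1}=t-a^2/y_j\quad(1\le j\le k).
\end{equation}
For $\Psi'$, the last relation is replaced with
\begin{equation}\label{loop}
   y_{k+1}+a^2/y_{k+1}=t .
\end{equation}
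At $t=\sigma$, formulas (\ref{rec}) and (\ref{bc}) show that the solution of
(\ref{chain}) is
\[
   y_0=\sigma,\qquad y_j=a\,\frac{s_{k+1-j}}{s_{k+2-j}}\quad(1\le j\le k+1).
\]
Thus $y_0,\ldots,y_k>0$ and $y_{k+1}=0$. For $t>\sigma$, each $y_j$ is strictly
larger, by induction on $j$. Therefore $\omega(A,I)=\sigma$. Since (\ref{loop}) has
a positive root exactly when $t\ge q$, and $q>\sigma$, we get $\omega(A',I)=q$.

In the a posteriori case, (\ref{chain}) at $t=1$ gives
$y_1=\cdots=y_{k+1}=1/(1+\alpha^2)$. This number is also the larger root of
(\ref{loop}). So the two equations have the same maximal solution
\begin{equation}\label{XL}
   X_L=\Pi_0+(1+\alpha^2)^{-1}(I-\Pi_0),
\end{equation}
which depends only on $\mathcal V_0$.

\emph{Step 2: adapting the decomposition to the procedure.} We use a known fact on
higher-rank numerical ranges \cite{CKZ}. If $Z$ is Hermitian and
$\dim\mathcal U=2d+1$, then $x^*Zx$ is constant on the unit vectors of some
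subspace $\mathcal W\subset\mathcal U$ of dimension $d+1$. Indeed, let
$f_1,\ldots,f_{2d+1}$ be orthonormal eigenvectors of the compression of $Z$ to
$\mathcal U$, with eigenvalues in decreasing order, and let $z$ be the middle
eigenvalue. For $j\le d$, the plane spanned by $f_j$ and $f_{2d+2-j}$ contains a
unit vector $x$ with $x^*Zx=z$. These $d$ vectors and $f_{d+1}$ span a subspace on
which $Z$ compresses to $zI$.

Let $n=2^{k+1}$. Fix $x_0$, hence $\mathcal V_0$, and put
$\mathcal U_0=\mathcal V_0^\perp$. Give the procedure $Q=I$ and, in the a
posteriori case, the matrix (\ref{XL}). Suppose that it chooses $Z_i$ when
$\mathcal U_{i-1}$, of dimension $2^{k+2-i}-1$, has been constructed. Take
$\mathcal W\subset\mathcal U_{i-1}$ of dimension $2^{k+1-i}$ such that
$x^*Z_ix$ has the same value $z_i$ for all unit $x\in\mathcal W$. Choose a unit
vector $x_i\in\mathcal W$, put
\[
   \mathcal U_i=\mathcal W\cap x_i^\perp,\qquad
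   \mathcal V_i=\mathcal U_{i-1}\cap\mathcal U_i^\perp ,
\]
and give the answer
\begin{equation}\label{answer}
   \beta\,(x_0^*Z_ix_0)\,\Pi_1+a^2\sum_{j=1}^{i-1}(x_j^*Z_ix_j)\,\Pi_{j+1}
   +a^2z_i\,(I-\Pi_0-\cdots-\Pi_i).
\end{equation}
It involves only objects which are already defined. After $k$ evaluations,
$\mathcal U_k$ is a line. We take it as $\mathcal V_{k+1}$ and choose $x_{k+1}$ in
it. The vectors $x_i,\ldots,x_{k+1}$ all lie in the subspace $\mathcal W$ of the
$i$th evaluation, so $x_j^*Z_ix_j=z_i$ for $j\ge i$. Hence (\ref{answer}) equals
both $\Psi(Z_i)$ and $\Psi'(Z_i)$.

\emph{Step 3: basis-free procedures.} Let $m=1$, $n=k+2$, $x_j=e_j$,
$\Pi_j=e_je_j^*$, and
\[
   A=\sqrt\beta\,e_0e_1^*+a\sum_{j=1}^ke_je_{j+1}^*,\qquad
   A'=A+a\,(e_{k+1}-e_k)e_{k+1}^* .
\]
On diagonal matrices, $A^*ZA$ and $A'^*ZA'$ coincide with the two maps of Step 1.
So the values of $\omega$ and formula (\ref{XL}) remain valid. Let $\mathcal D_i$
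be the algebra of diagonal matrices whose entries in positions $i,\ldots,k+1$ are
equal. The input lies in $\mathcal D_1$. If $Z\in\mathcal D_i$ with $1\le i\le k$,
then $A^*ZA=A'^*ZA'\in\mathcal D_{i+1}$. By induction $Z_i\in\mathcal D_i$, and all
$k$ answers agree.

\emph{Step 4: the consequences.} A test of level $q$ cannot accept $A'$, so it does
not accept $A$. This proves (a). Given a scaling rule with $k-1$ evaluations and
output $P$, append the evaluation at $Z_k=X_L^{-1}P^2X_L^{-1}$, and apply the
construction to the resulting procedure. For $x=x_{k+1}$, by (\ref{XL}),
\[
   x^*\Phi(P^2)x=x^*\Psi(Z_k)x=x^*\Psi'(Z_k)x=a^2x^*Z_kx=\alpha^2x^*P^2x .
\]
Now (b) follows from (\ref{lyap}).
\end{proof}

\begin{rem}
Parallel evaluations do not help when $m$ and $n$ are unrestricted. Applied $l$
times, the fact used in Step 2 reduces dimension $2^ld+1$ to $d+1$ and makes $l$
Hermitian forms constant at once. So, for every fixed $l$, part (a) holds with the
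same $\sigma$, and larger $m$ and $n$, for $k$ rounds of $l$ simultaneous
evaluations.
\end{rem}

Next we show that the limit $\sigma$ is reached by an explicit basis-free test.

\begin{thm}\label{ttest}
Let $k\ge1$, $0<q\le1$, and let $\sigma$ be given by (\ref{sigma}). Put
\[
   Y_0=\begin{cases}
     \sigma Q & \mbox{in the a priori case},\\
     \sigma Q-\sigma^{-1}(Q-X_L) & \mbox{in the a posteriori case},
   \end{cases}
\]
and $Y_{j+1}=\sigma Q-\Psi(Y_j^{-1})$ as long as $Y_j>0$. Then
\[
   \omega<\sigma\quad\Longrightarrow\quad Y_0,\ldots,Y_k>0
   \quad\Longrightarrow\quad\omega<q .
\]
Consequently, a test of level $q$ with $k$ evaluations which accepts all equations
with $\omega\le w$ exists if and only if $w<\sigma$.
\end{thm}

\begin{proof}
Let $\omega<\sigma$ and $Z=X(\sigma)$. In the a priori case, $Z\le Y_0$ is clear.
In the a posteriori case, $\sigma<1$ gives $Z/\sigma+\sigma\Psi(Z^{-1})\le Q$. By
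Lemma~\ref{l1}, $Z\le\sigma X_L$, and therefore
\[
   Z=\sigma Q-\Psi(Z^{-1})\le\sigma Q-\sigma^{-1}\Psi(X_L^{-1})=Y_0 .
\]
In both cases, induction gives $Y_j\ge Z>0$ for all $j$.

Now assume that $Y_0,\ldots,Y_k>0$. It suffices to find matrices and weights for
which the right-hand side of (\ref{avg}) is less than $qgQ$. Put
$g_0=\sum_{j=1}^ks_js_{j+1}$. By (\ref{rec}) and (\ref{bc}),
\[
   \sigma\sum_{j=1}^{k+1}s_j^2=qg_0+\tfrac q2s_{k+1}s_{k+2}
   =qg_0+\beta\sigma^{-1}s_{k+1}^2 .
\]
Give $Y_j$ the weights $(u_j,v_j)=(s_{k-j},s_{k+1-j})$ for $0\le j<k$. Then
$\sum u_jv_j=g_0$. Since $\Psi(Y_j^{-1})=\sigma Q-Y_{j+1}$, the sum in (\ref{avg})
telescopes:
\begin{align}
   \sum_{j=0}^{k-1}\big(v_j^2Y_j+u_j^2\Psi(Y_j^{-1})\big)
   &=s_{k+1}^2Y_0-s_1^2Y_k+\sigma\sum_{j=1}^ks_j^2\,Q\nonumber\\
   &<\big(qg_0+\beta\sigma^{-1}s_{k+1}^2\big)Q-s_{k+1}^2(\sigma Q-Y_0).
   \label{tele}
\end{align}
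In the a priori case the last expression is $qg_0Q$, as required.

In the a posteriori case with $q<1$, include also the matrix $X_L$, with weights
$(u,\alpha u)$, where $u>0$ and $(1-\alpha^2)u^2=\sigma^{-1}s_{k+1}^2$. Then
$g=g_0+\alpha u^2$, and the additional term is
\[
   \alpha^2u^2X_L+u^2(Q-X_L)=\alpha^2u^2Q+s_{k+1}^2(\sigma Q-Y_0).
\]
By (\ref{tele}), the whole sum is less than
\[
   \big(qg_0+\beta(1-\alpha^2)u^2+\alpha^2u^2\big)Q=q\,(g_0+\alpha u^2)\,Q=qgQ .
\]
In the a posteriori case with $q=1$, continuity shows that $Y_0,\ldots,Y_k$ stay
positive definite when $q$ is slightly decreased. The case just proved gives
$\omega<1$.

The last assertion follows from the two implications and Theorem~\ref{tlow}(a).
\end{proof}

For $k=q=1$, the a priori test is $\frac12Q-2\Psi(Q^{-1})>0$, that is,
$\|B\|<\frac12$. Thus the condition of \cite[Lemma 2.1]{H} covers as long an
interval of $\omega$ as any a priori test with one evaluation.

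We turn to the scaling matrix. The next theorem shows that the simple condition
(\ref{alphaP}), with a suitable $P$, reaches as far as the best a posteriori test.

\begin{thm}\label{tP}
Let $k\ge1$, $0<\alpha\le1$, $q=2\alpha/(1+\alpha^2)$, $\theta=\theta_k(q)$ and
$s_j=\sin j\theta$. For a solvable equation (\ref{eq1}), the formula
\begin{equation}\label{Pk}
   P^2=\sum_{j=0}^k\eta_j\,\alpha^{-2j}\,\Phi^j(X_L),\qquad
   \eta_j=s_{j+1}\big(s_{j+2}-\alpha^2s_j\big),
\end{equation}
defines a matrix $P>0$ with $k-1$ evaluations. If $\omega<q\cos\theta_k(q)$, then
$\alpha_P<\alpha$. Consequently, a scaling rule with $k-1$ evaluations which gives
$\alpha_P<\alpha$ for all equations with $\omega\le w$ exists if and only if
$w<q\cos\theta_k(q)$.
\end{thm}

\begin{proof}
By (\ref{sign}), $\eta_0,\ldots,\eta_k>0$, while the same formula gives
$\eta_{-1}=\eta_{k+1}=0$. So the sum in (\ref{Pk}) is positive definite. Since
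$\Phi(X_L)=Q-X_L$, only the terms with $j\ge2$ need an evaluation.

Put $\Lambda=\alpha^{-2}\Phi$ and $M_j=\Lambda^j(X_L)$. Then
$\Psi(X_L^{-1})=\alpha^2M_1$ and $Q=M_0+\alpha^2M_1$. For $Y>0$ and real $\tau$,
Lemma~\ref{l2}(a) with $G=A$ and $C=\tau\alpha^{-1}\widehat{X_L^{-1}}A$ gives
\begin{equation}\label{tangent}
   \sigma Q-\Psi(Y^{-1})\le
   \sigma M_0+(\sigma\alpha^2-2\alpha\tau)M_1+\tau^2\Lambda(Y).
\end{equation}
Let $\omega<\sigma=q\cos\theta$. The a posteriori matrices $Y_0,\ldots,Y_k$ of
Theorem~\ref{ttest} are then positive definite. Define
\[
   W_j=s_{j+1}^2\Lambda^j(Y_{k-j})\quad(0\le j\le k),\qquad
   W_{k+1}=\sigma s_{k+2}^2M_{k+1}.
\]
For $0\le j<k$, take $Y=Y_{k-j-1}$ and $\tau=s_{j+2}/s_{j+1}$ in (\ref{tangent}),
and apply the positive map $s_{j+1}^2\Lambda^j$. We obtain
\begin{equation}\label{W}
   W_j-W_{j+1}\le\sigma s_{j+1}^2M_j
   +\big(\sigma\alpha^2s_{j+1}^2-2\alpha s_{j+1}s_{j+2}\big)M_{j+1}.
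\end{equation}
For $j=k$, (\ref{W}) holds with equality, because
$Y_0=\sigma M_0+(\sigma-\sigma^{-1})\alpha^2M_1$ and
$\sigma s_{k+2}=\alpha s_{k+1}$. Summing over $0\le j\le k$ gives
\[
   0<W_0\le\sum_{j=0}^{k+1}\gamma_jM_j,\qquad
   \gamma_j=\sigma s_{j+1}^2+\sigma\alpha^2s_j^2-2\alpha s_js_{j+1}.
\]
By (\ref{rec}) and $2\alpha=q(1+\alpha^2)$,
\[
   \tfrac2q\,\gamma_j
   =s_{j+1}s_{j+2}+\alpha^2s_{j-1}s_j-(1+\alpha^2)s_js_{j+1}
   =\eta_j-\eta_{j-1}.
\]
Hence
\[
   0<\sum_{j=0}^{k+1}(\eta_j-\eta_{j-1})M_j=P^2-\Lambda(P^2),
\]
and $\alpha_P<\alpha$ by (\ref{lyap}). The last assertion follows from this and
Theorem~\ref{tlow}(b).
\end{proof}

\begin{rem}
For $\alpha=1$ we have $\eta_j=s_1\sin\frac{(j+1)\pi}{k+2}$. Since $\alpha_P$ does
not change when $P$ is multiplied by a positive number, (\ref{Pk}) reduces to
(\ref{Pk1}). Up to such a factor, the first two rules are
\begin{align*}
   P^2&=Q &&\mbox{for }\ \omega<\cos\tfrac{\pi}{6},\\
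   P^2&=X_L+\sqrt2\,(Q-X_L)+\Phi(Q-X_L) &&\mbox{for }\ \omega<\cos\tfrac{\pi}{8}.
\end{align*}
The Frobenius norm version of Theorem~\ref{tH} in \cite{H} applies to small
perturbations whenever $\sqrt m\,\alpha_P^2<1$. For it one can use (\ref{Pk}) with
$\alpha=m^{-1/4}$.
\end{rem}

It remains to answer the third question. The following bound applies to every
equation accepted by a test of level $q<1$. It uses neither $X_L$ nor a scaling
matrix, and it does not require $\|B\|<\frac12$.

\begin{thm}\label{tE}
Let $0<q<1$, $\omega\le q$, $0<\varepsilon<1-q$ and $p=1-\varepsilon$. For every
perturbation of size at most $\varepsilon$, Eq.~(\ref{eqp}) has a maximal
solution, and
\begin{equation}\label{E}
   \big\|Q^{-1/2}\Delta X_L\,Q^{-1/2}\big\|\le
   \varepsilon\left(1+\max_{0\le\lambda\le q^2}
   \frac{(q^2-\lambda)(p+\lambda)}{(1-\lambda)(p^2-\lambda)}\right)
   \le\frac{2\varepsilon}{1-q^2}.
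\end{equation}
For all such $q$ and $\varepsilon$, the first inequality is attained with $m=1$ and
$n=3$.
\end{thm}

\begin{proof}
We may assume that $Q=I$. By Lemma~\ref{l3}, it is enough to bound $X(1)-X(p)$.
Fix $r\in(q,p)$, and split off the first block of the matrix in Remark~\ref{rT}:
\[
   T_N=\begin{pmatrix}0&G^*\\ G&T\end{pmatrix}.
\]
For $t\ge r$ we have $tI-T>0$ and $X_N(t)=tI-G^*(tI-T)^{-1}G$. The block diagonal
matrix $J=\mathrm{diag}(I,-I,I,\ldots)$ satisfies $JTJ=-T$ and $JG=G$. Hence
$\|T\|<r$, and $T$ can be replaced with $-T$ in the formula for $X_N(t)$. Averaging
the two formulas, we get
\[
   X_N(t)=tI-t\,G^*(t^2I-T^2)^{-1}G .
\]
Put $F=(r^2I-T^2)^{-1/2}G$. Then $X_N(r)>0$ means that $F^*F<I$. Moreover,
\[
   X_N(1)-X_N(p)=\varepsilon\big(I+F^*h_r(T^2)F\big),\qquad
   h_r(\lambda)=\frac{(r^2-\lambda)(p+\lambda)}{(1-\lambda)(p^2-\lambda)} .
\]
Since $h_r\ge0$ on $[0,r^2]$, this difference is at most
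$\varepsilon(1+\max_{[0,r^2]}h_r)I$. Letting $N\to\infty$ and then $r\to q$ proves
the first inequality. The second follows from
$h_q(\lambda)\le(1+q^2)/(1-q^2)$ on $[0,q^2]$.

Let $\lambda$ be a point where the maximum in (\ref{E}) is attained, and take
$Q=I$ and $A=\sqrt\lambda\,e_0e_1^*+\sqrt{q^2-\lambda}\,e_1e_2^*$. Then $\omega=q$,
and for $t>q$,
\[
   X(t)=\mathrm{diag}\Big(t,\ t-\frac\lambda t,\
   t-\frac{t(q^2-\lambda)}{t^2-\lambda}\Big).
\]
For $\Delta A=0$ and $\Delta Q=-\varepsilon I$, the last diagonal entry of
$-\Delta X_L$ equals $\varepsilon(1+h_q(\lambda))$.
\end{proof}

\section{Numerical examples}\label{s4}

All values in this section come from closed formulas. Table~\ref{t1} lists the
limits $\sigma$ for $q=1$. Since $2k+4=(2k+2)+2$, a test with $X_L$ and $k$
evaluations reaches exactly as far as a test without $X_L$ and with $2k+2$
evaluations. To cover all equations with $1-\omega\ge\delta$, the least number of
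evaluations is asymptotic, as $\delta\to0$, to $\pi/\sqrt{2\delta}$ without $X_L$,
and to half of this with $X_L$.

\begin{table}[h]
\caption{Exact limits of $\omega$ for tests of level $1$ with $k$ evaluations}
\label{t1}
\centering
\begin{tabular}{lccccc}
\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=10$\\ \hline
a priori     & $0.5000$ & $0.7071$ & $0.8090$ & $0.8660$ & $0.9659$\\
a posteriori & $0.8660$ & $0.9239$ & $0.9511$ & $0.9659$ & $0.9914$\\
\hline
\end{tabular}
\end{table}

\begin{exam}\label{ex1}
Let $m=1$, $Q=I$, and take as the coefficient in Eq.~(\ref{eq1}) either of the
matrices
\[
   A=\begin{pmatrix}0&1/\sqrt2&0\\0&0&1/2\\0&0&0\end{pmatrix},\qquad
   A=\begin{pmatrix}0&0&1/\sqrt2\\0&0&0\\0&1/2&0\end{pmatrix}.
\]
Both equations have $\omega=\sqrt3/2$ and
$X_L=\mathrm{diag}(1,\frac12,\frac12)$.
\end{exam}

Let $H=P^2$, with rows and columns numbered $0,1,2$. By (\ref{lyap}), the condition
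$\alpha_P<1$ requires $H_{11}<H_{22}$ for the first equation and $H_{22}<H_{11}$
for the second. So no function of $Q$ and $X_L$ makes Theorem~\ref{tH} applicable
to both, although both stay solvable under all perturbations of size up to $0.13$.
One more evaluation is enough. For the first equation, rule (\ref{Pk1}) with $k=2$
makes $P^2$ a multiple of $\mathrm{diag}(2,\,1+\sqrt2,\,2+\sqrt2)$, and
$\alpha_P=2^{-1/4}\approx0.8409$. For the second, the last two entries are
exchanged.

\begin{exam}\label{ex2}
Let $m=1$, $Q=I$, $0<\alpha<1$, $q=2\alpha/(1+\alpha^2)$, and
\[
   A=\begin{pmatrix}q/2&0&0\\0&0&q\\0&0&0\end{pmatrix},\qquad
   \Delta A=0,\qquad\Delta Q=-\varepsilon I .
\]
Here $\omega=q$ and $X_L=\mathrm{diag}\big((1+\alpha^2)^{-1},\,1,\,1-q^2\big)$.
\end{exam}

This example limits Theorem~\ref{tH} for every $P$, whatever its cost. The matrix
$X_L^{-1}A$ has the eigenvalue $\alpha$, so $\alpha_P\ge\alpha$. Also,
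\[
   \xi d_Q=\varepsilon\,\|PX_L^{-1}P\|\,\|P^{-1}\|^2\ge\varepsilon\,\|X_L^{-1}\|
   \ge\frac{\varepsilon}{1-q^2}.
\]
Hence the hypotheses of Theorem~\ref{tH} force
\[
   \varepsilon<(1-\alpha)^2(1-q^2)=(1+\alpha)^2(1-q)^2<4(1-q)^2 .
\]
Theorem~\ref{tE} applies up to the true radius $1-q$. For $q=0.999$, it covers all
$\varepsilon<10^{-3}$, whereas Theorem~\ref{tH} cannot go beyond $4\cdot10^{-6}$.

\section{Concluding remarks}\label{s5}

The conditions $\|B\|<\frac12$ and $\alpha_{\sqrt Q}<1$ from \cite{H} hold for all
equations with $\omega<\frac12$ and $\omega<\frac{\sqrt3}{2}$, respectively.
Neither interval can be enlarged by a test with the same input and one evaluation
of $\Psi$. Theorems~\ref{tlow}, \ref{ttest} and \ref{tP} give the exact gain from
each further evaluation, and the tests and scaling matrices which achieve it.

The optimality of (\ref{Pk}) concerns $\alpha_P$ in the worst case. We do not claim
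that this $P$ minimizes the bound of Theorem~\ref{tH} for an individual equation.
Theorem~\ref{tlow} concerns deterministic procedures which learn about $A$ only
from $\Psi$ and, in the a posteriori case, from $X_L$. It does not cover methods
which use the entries of $A$ in other ways, such as cyclic reduction for $m=1$ or
bounds based on Kronecker products. For procedures which are not basis-free, our
examples have $m$ and $n$ exponential in $k$. We do not know the exact limits for
such procedures in small dimensions, or for randomized procedures.

\end{document}
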